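# Rounding Tensor Trains over Arbitrary Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over the real or complex numbers, the singular value decomposition both reduces a tensor train exactly and *rounds* it, lowering its ranks at the price of a controlled error. Exact reduction is available over every field. We ask whether rounding is too, when the error is the number of wrong entries.

We give a randomised algorithm that rounds a train of order $d$, over any field, to prescribed ranks of at most $r$. It uses polynomially many field and bit operations. With probability $0.99$, its error is within a factor $(4r+4)^{\lceil\log_2 d\rceil+1}$ of the optimum. The role of the singular values is played by ratios of numbers of invertible submatrices. When these have a large enough gap at the prescribed ranks, the factor drops to $O(dr^3)$.

Both bounds hold even against the best low-rank approximations of the individual unfoldings. For that benchmark, we show that a factor $\Omega(dr)$ is necessary in general.

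## 1 Introduction

A tensor train stores a tensor with exponentially many entries as a product of small matrices. Sums and entrywise products make these matrices grow, so long computations must compress their intermediate results. Over $\mathbb R$ or $\mathbb C$, this is done with the Singular Value Decomposition (SVD). Discarding the zero singular values reduces the train exactly. Discarding the small ones rounds it, with a Frobenius error within a factor $\sqrt{d-1}$ of the best possible [12].

Over $\mathbb F_2$, tensor trains represent boolean functions and generalise binary decision diagrams [11, 20]. With this motivation, Vilmart [20] replaced the SVD by the LDPU decomposition, and obtained a unique minimal form over any field. This recovers the first use of the SVD but not the second, because a pivot carries no notion of magnitude. A train that differs from a much smaller one on a tiny fraction of its entries can therefore stay large after reduction.

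One notion of error makes sense over every field: the Hamming distance. For boolean functions, it counts the assignments on which two functions disagree. So, can a tensor train be rounded in Hamming distance, with a guarantee, without being expanded?

*We show that it can, over any field and in randomised polynomial time, counting field operations at unit cost. For target ranks of at most $r$, the error is within a factor $(4r+4)^{\lceil\log_2 d\rceil+1}$ of the optimum, and within $O(dr^3)$ under a gap condition. These factors do not depend on the field, the mode dimensions or the ranks of the input.*

There is no additive term, so the guarantee remains meaningful when the optimal error is an exponentially small fraction of the entries. The general factor is polynomial in $d$ for fixed $r$. We do not know whether it can be made polynomial in both.

For $d=2$, the problem is that of matrix rigidity [19], or $\ell_0$ low-rank approximation [2, 5, 6]. The algorithms in [2, 5, 6] handle one rank constraint on an explicit matrix. A train has $d-1$ interacting constraints, on matrices of exponential size. To our knowledge, no such guarantee was known for trains, even as an existence statement.

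Our rounded train is a cross approximation [13] on randomly drawn rows and columns. The draw is a counting analogue of volume sampling [7, 21], and relies on results about matroids [1, 4, 17]. Errors are combined along a binary tree. This idea was used over $\mathbb R$ or $\mathbb C$ by Savostyanov [18] and Osinsky [14] for the maximum norm, with factors of the same shape as ours, and in [9, 15] for other norms. To avoid expanding the train, we adapt code and matroid sparsification [10, 16]. A related domain-reduction approach estimates the total variation distance between non-negative weighted automata [3].

Section 2 states the problem. Section 3 defines the Hamming singular values and gives the estimates on random crosses that the rest relies on. Section 4 builds the rounded train and bounds its error. Section 5 computes it in polynomial time and gives the lower bound. Complete proofs are in the appendix.

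## 2 Tensor Trains

Fix a field $F$ and an order $d\ge2$. We write $|T|$ for the number of non-zero entries of a vector, matrix or tensor $T$. The submatrix of $A$ on rows $I$ and columns $J$ is $A[I,J]$, and a colon stands for all indices.

**Definition 1.** A *tensor train* for $T\in F^{n_1\times\dots\times n_d}$ is a family of matrices $C_k[i]\in F^{R_{k-1}\times R_k}$, with $R_0=R_d=1$, such that
$$T[i_1,\dots,i_d]=C_1[i_1]\cdots C_d[i_d].$$
The $C_k$ are its *cores*, the $R_k$ are its *ranks*, and $\sum_k n_kR_{k-1}R_k$ is its *size*. The integers $1\le k\le d-1$ are its *bonds*.

We assume that input trains have positive ranks. The *unfolding* $T^{\langle k\rangle}$ is the matrix with rows indexed by $(i_1,\dots,i_k)$ and columns by $(i_{k+1},\dots,i_d)$. It factors as
$$T^{\langle k\rangle}=X_kY_k,$$
where the rows of $X_k$ are the products $C_1[i_1]\cdots C_k[i_k]$, and the columns of $Y_k$ are the products $C_{k+1}[i_{k+1}]\cdots C_d[i_d]$. A tensor has a train with ranks at most $r_1,\dots,r_{d-1}$ exactly when its unfoldings have at most these ranks [12, 20].

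### 2.1 Rounding

We are given a train for $T$ and target ranks $r_k\ge1$, with $r=\max_k r_k$. Let $\mathrm{OPT}$ be the least value of $|T-S|$ over the tensors $S$ that respect these ranks. Define
$$\operatorname{dist}_s(A)=\min\{|A-B| : \operatorname{rk}B\le s\},\qquad \varepsilon_k=\operatorname{dist}_{r_k}\big(T^{\langle k\rangle}\big).$$
Each $\varepsilon_k$ accounts for a single constraint, so $\varepsilon_k\le\mathrm{OPT}$. All our upper bounds are in terms of the $\varepsilon_k$.

Simply stopping Gaussian elimination early does not work. Take the $n\times n$ matrix with ones in its first row and column, and zeros elsewhere. It has $\operatorname{dist}_1\le n-1$. The first pivot of its LDPU decomposition, however, yields the all-ones matrix, which has $(n-1)^2$ wrong entries.

## 3 Hamming Singular Values

### 3.1 Definition and stability

**Definition 2.** An *$s$-cross* of a matrix $A$ is a pair $(I,J)$ of a set of $s$ rows and a set of $s$ columns such that $A[I,J]$ is invertible. Let $N_s(A)$ be the number of $s$-crosses, with $N_0(A)=1$. The *Hamming singular values* of $A$ are
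$$\sigma_s(A)=\frac{N_s(A)}{N_{s-1}(A)}\qquad(1\le s\le\operatorname{rk}A).$$
We set $\sigma_0(A)=\infty$, and $\sigma_s(A)=0$ for $s>\operatorname{rk}A$.

In particular, $\sigma_1(A)=|A|$. Röhrle and Ulirsch [17, Theorem A] proved that the sequence $N_s(A)$ is ultra log-concave over any field. This implies $N_s^2\ge N_{s-1}N_{s+1}$, that is,
$$\sigma_1(A)\ge\sigma_2(A)\ge\cdots.\tag{1}$$

These numbers satisfy an analogue of Weyl's perturbation inequality.

**Proposition 3.** *For matrices $A,B$ of the same shape and $s\ge1$, the numbers $\sigma_s(A)$ and $\sigma_s(B)$ differ by at most $2|A-B|$. In particular, $\sigma_{s+1}(A)\le2\operatorname{dist}_s(A)$.*

### 3.2 Properties of random crosses

Given a cross $(I,J)$ of $A$, and matrices $P,Q$ of the same shape as $A$, put
$$P\star Q=P[:,J]\;A[I,J]^{-1}\;Q[I,:].$$
For the empty cross, this is $0$. The matrix $A\star A$ is the part of $A$ that is removed by eliminating the pivots in $I\times J$.

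We would like to draw $(I,J)$ uniformly. On an unfolding, our algorithm will only achieve the following weaker property, which is enough.

**Definition 4.** Fix a factorisation $A=XY$. A *test* is a function $\varphi(I,J)$ of $s$ rows of $X$ and $s$ columns of $Y$, given by a form that is linear in each of these $2s$ vectors, alternating in the rows, and alternating in the columns. Let $N(\varphi)$ be the number of pairs of $s$-sets $(I,J)$, crosses or not, with $\varphi(I,J)\neq0$. A random $s$-cross is *$\theta$-fair* if every test satisfies
$$\Pr[\varphi(I,J)\ne0]\le\theta\,N(\varphi)/N_s(A).$$

A uniformly random $s$-cross is $1$-fair.

**Lemma 5.** *Let $A=XY$, $P=X'Y$ and $Q=XY'$ have the same shape. For a $\theta$-fair $s$-cross of $A$:*

- *(a) $\mathbb E\,|A\star A-A|\le\theta(s+1)^2\sigma_{s+1}(A)$;*
- *(b) $\mathbb E\,|P\star A|\le\theta s|P|$ and $\mathbb E\,|A\star Q|\le\theta s|Q|$;*
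- *(c) $\mathbb E\,|P\star Q|\le\theta\,|P|\,|Q|/\sigma_s(A)$.*

Part (a) and Proposition 3 give an analogue of the Eckart–Young theorem, which justifies the terminology:
$$\tfrac12\,\sigma_{s+1}(A)\le\operatorname{dist}_s(A)\le(s+1)^2\sigma_{s+1}(A).$$
Parts (b) and (c) are what trains require. They describe how a truncation at one bond acts on the errors made at the others.

**Example 6.** Let $A$ be the $3\times3$ matrix with zeros on the diagonal and ones elsewhere. Over $\mathbb F_2$, its singular values are $(6,\frac32,0)$. Over $\mathbb Q$, they are $(6,\frac32,\frac19)$, and $\operatorname{dist}_2(A)=1$ attains the upper bound above.

## 4 The Rounded Train

### 4.1 Construction

Write $\sigma_s^k=\sigma_s(T^{\langle k\rangle})$, and fix $\theta=1+\frac1{8r}$. Fairness at bond $k$ refers to the factorisation $X_kY_k$.

> **Algorithm 1: Rounding**
>
> **Data:** a train $(C_1,\dots,C_d)$ and target ranks $r_k$.
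>
> 1. For each bond $k$ and each $1\le s\le r+1$, obtain an estimate $\tilde\sigma^k_s\in[\sigma_s^k/\theta,\ \theta\sigma_s^k]$.
> 2. Set $\tau=\max_k\tilde\sigma^k_{r_k+1}$ and $\tau_k=(4r+4)^{\nu(k)}\tau$, where $2^{\nu(k)}$ is the largest power of $2$ dividing $k$.
> 3. Let $s_k$ be the least $s\ge0$ such that $\tilde\sigma^k_{s+1}\le\tau_k$.
> 4. Independently for each bond, draw a $\theta$-fair $s_k$-cross $(I_k,J_k)$ of $T^{\langle k\rangle}$.
> 5. Set $U_k=Y_k[:,J_k]$ and $V_k=T^{\langle k\rangle}[I_k,J_k]^{-1}X_k[I_k,:]$, with $V_0=U_d=(1)$.
>
> **Result:** the train $S$ with cores $V_{k-1}C_k[i]U_k$.

Since $\tilde\sigma^k_{r_k+1}\le\tau_k$, we have $s_k\le r_k$, so $S$ respects the target ranks. Since $\sigma^k_{s_k}>0$, the required crosses exist.

The thresholds are deliberately unequal. By Lemma 5(c), a bond that keeps small singular values may strongly amplify the product of the errors made on its two sides. A bond that joins two long segments is therefore truncated more severely.

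### 4.2 Error bounds

**Theorem 7.** *The output of Algorithm 1 satisfies*
$$\mathbb E\,|T-S|\le\tfrac9{16}\,(4r+4)^{\lceil\log_2d\rceil+1}\max_k\varepsilon_k.$$

*Proof idea.* Let $A$ be the unfolding at the middle bond of a dyadic segment, and let $P,Q$ be the errors caused by the two halves. The error of the whole segment is $(A+P)\star(A+Q)-A$, and Lemma 5 bounds each term of its expansion. Details are in the appendix. ∎

Every tensor has a train, so Theorem 7 is also a structural statement. If each unfolding can be brought to low rank by its own set of modifications, then one set of modifications, of controlled size, works for all of them.

The factor becomes polynomial when the singular values that we keep are well above the errors. We say that $T$ satisfies the *gap condition* if
$$\min_k\sigma^k_{r_k}\ \ge\ 6(r+1)^2\sum_k\varepsilon_k\ >\ 0.\tag{2}$$
The *flat variant* of Algorithm 1 takes $s_k=r_k$ at every bond.

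**Theorem 8.** *Under (2), the output of the flat variant satisfies*
$$\mathbb E\,|T-S|\le\tfrac{81}{16}(r+1)^3\sum_k\varepsilon_k.$$

For example, suppose that $T$ is obtained by corrupting $e$ arbitrary entries of a tensor whose $r_k$-th singular value at each bond $k$ is at least $6d(r+1)^2e$. By Proposition 3, either (2) holds, or all $\varepsilon_k$ vanish and $T$ already respects the target ranks.

## 5 Rounding in Polynomial Time

Steps 1 and 4 of Algorithm 1 refer to exponentially large matrices. Exact computation is not an option. A polynomial over $\mathbb F_2$ with $m$ monomials has a train of rank at most $m$, so computing $\sigma_1^k=|T|$ is already #P-hard [8]. We use two sweeps to replace each unfolding by a small matrix with multiplicities.

From now on, "polynomial time" means polynomially many field operations and bit operations. Over a fixed finite field, this is ordinary polynomial time.

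### 5.1 The two sweeps

For a multiset $X$ of vectors and a linear form $f$, let $|X|_f$ be the number of $x\in X$ with $f(x)\ne0$. For $\alpha>1$, an *$\alpha$-sketch* of $X$ is a multiset $\tilde X$ of elements of $X$ such that
$$\alpha^{-1}|X|_f\le|\tilde X|_f\le\alpha|X|_f\qquad\text{for every }f.$$
We store it as a list of vectors, with multiplicities written in binary.

**Lemma 9.** *Given a train, $1<\alpha\le2$ and $0<\eta<1$, one can compute $\alpha$-sketches of the rows of every $X_k$, including $X_d$, and of the columns of every $Y_k$. The algorithm succeeds with probability at least $1-\eta$, in time polynomial in the size of the train, $1/(\alpha-1)$ and $1/\eta$.*

The rows of $X_d$ are the entries of $T$, so this also estimates $|T|$. Sketches preserve all the counts that we need.

**Lemma 10.** *Let $A=XY$ and $\tilde A=\tilde X\tilde Y$, where the rows of $\tilde X$ and the columns of $\tilde Y$ form $\alpha$-sketches of those of $X$ and $Y$. Then $\sigma_s(\tilde A)$ is within a factor $\alpha^{4s}$ of $\sigma_s(A)$. Moreover, for $s\le\operatorname{rk}A$, a uniform $s$-cross of $\tilde A$ gives an $\alpha^{4s}$-fair cross of $A$.*

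### 5.2 Sampling and full rounding

**Lemma 11.** *Let $\tilde A$ be given as an explicit matrix with row and column multiplicities in binary, and let $0<\gamma,\eta<1$. In time polynomial in the input size, $1/\gamma$ and $1/\eta$, one can:*

- *estimate every $\sigma_s(\tilde A)$ within a factor $1+\gamma$, with probability at least $1-\eta$;*
- *for any $s\le\operatorname{rk}\tilde A$, draw an $s$-cross within total variation distance $\eta$ of uniform.*

Together, Lemmas 9–11 give a fully polynomial randomised approximation scheme for the Hamming singular values of a train. They also give our main result.

**Theorem 12.** *Let $F$ be any field. There is a randomised algorithm that takes a train for $T$ and target ranks $1\le r_k\le r$, runs in time polynomial in $r$ and the size of the train, and returns a train $S$ with ranks at most $r_k$. With probability at least $0.99$,*
$$|T-S|\le(4r+4)^{\lceil\log_2d\rceil+1}\max_k\varepsilon_k\le(4r+4)^{\lceil\log_2d\rceil+1}\,\mathrm{OPT},$$
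*and, if the gap condition (2) holds, also*
$$|T-S|\le9(r+1)^3\sum_k\varepsilon_k\le9(d-1)(r+1)^3\,\mathrm{OPT}.$$

The algorithm does not need to know whether (2) holds. Its output can then be put in the normal form of [20] without increasing any rank.

For the squared Frobenius norm, SVD rounding has error at most the sum of the errors of the unfoldings, whatever the ranks [12]. In Hamming distance this is impossible, even with unlimited time.

**Proposition 13.** *Let $F$ be any field, let $q\ge1$, and let $m$ be a positive multiple of $10$. There is a tensor of order $d=3q$, with target ranks at most $r=3m/2+2$, such that*
$$\max_k\varepsilon_k\le m,\qquad\sum_k\varepsilon_k\le qm,\qquad\mathrm{OPT}\ge qm^2/100.$$
*Hence $\mathrm{OPT}$ can exceed $\sum_k\varepsilon_k$ by a factor $\Omega(r)$, and $\max_k\varepsilon_k$ by a factor $\Omega(dr)$.*

## 6 Conclusion

Lossy compression of tensor trains does not require real or complex scalars. Counting invertible submatrices gives singular values over any field. They reveal the rank, are stable under changes of entries, and can be estimated directly from a train. Truncating at these values rounds the train with a relative guarantee on the number of wrong entries.

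Two questions remain open. First, the worst ratio between $\mathrm{OPT}$ and $\max_k\varepsilon_k$ lies between $\Omega(dr)$ and $(4r+4)^{\lceil\log_2d\rceil+1}$, and we have a polynomial upper bound only under the gap condition. Second, our running time is a large polynomial, and it would be useful to bring it closer to the cost of exact reduction.

## A Proofs

### Proof of Proposition 3

It suffices to treat matrices $A,B$ that differ in a single entry $(i,j)$. Unprimed quantities refer to $A$ and primed ones to $B$, with $N'_{-1}=0$.

Suppose that $(I,J)$ is a $t$-cross of exactly one of the two matrices. The two determinants then differ, so $i\in I$, $j\in J$, and the cofactor of $(i,j)$ is non-zero. Thus $(I\setminus i,J\setminus j)$ is a $(t-1)$-cross of both matrices, and it determines $(I,J)$. For all $t\ge0$, this gives
$$N'_t\le N_t+N'_{t-1},\qquad N_t\le N'_t+N'_{t-1}.$$

By symmetry, assume $\sigma'_s>\sigma_s$, so that $N'_{s-1}>0$. Using $N_s=\sigma_sN_{s-1}$,
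$$N'_s\le N'_{s-1}+\sigma_sN_{s-1}\le N'_{s-1}+\sigma_s\,(N'_{s-1}+N'_{s-2}).$$
Dividing by $N'_{s-1}$ gives $\sigma'_s\le1+\sigma_s+\sigma_s/\sigma'_{s-1}$. By (1), we have $\sigma'_{s-1}\ge\sigma'_s>\sigma_s$. Hence $\sigma'_s\le\sigma_s+2$.

For the last claim, take $B$ to be a closest matrix of rank at most $s$, for which $\sigma_{s+1}(B)=0$. ∎

### Proof of Lemma 5

The case $s=0$ is immediate, so let $s\ge1$.

**(a)** For a position $(x,y)$, define
$$\varphi_{xy}(I,J)=\det\begin{pmatrix}A[I,J]&A[I,y]\\A[x,J]&A[x,y]\end{pmatrix}.$$
This is a test. On a cross, the Schur complement formula gives
$$\varphi_{xy}(I,J)=\det A[I,J]\cdot(A-A\star A)[x,y].$$
For any pair of $s$-sets, $\varphi_{xy}(I,J)\neq0$ exactly when $(I\cup x,J\cup y)$ is an $(s+1)$-cross. Therefore $\sum_{x,y}N(\varphi_{xy})=(s+1)^2N_{s+1}$. Summing the fairness inequality over $(x,y)$ gives (a).

**(b) and (c)** For a row vector $p$ and a column vector $q$, define
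$$\psi_{p,q}(I,J)=\det\begin{pmatrix}A[I,J]&q[I]\\p[J]&0\end{pmatrix}.$$
Let $c(p,q)$ be the number of pairs of $s$-sets on which it is non-zero. On a cross,
$$\psi_{p,q}(I,J)=-\det A[I,J]\cdot p[J]\,A[I,J]^{-1}q[I].$$
If $p$ lies in the row space of $Y$ and $q$ in the column space of $X$, then $\psi_{p,q}$ is a test. Consequently,
$$\mathbb E\,|P\star Q|\le\frac{\theta}{N_s}\sum_{x,y}c\big(P[x,:],\,Q[:,y]\big).\tag{3}$$
The same holds with $A$ in place of $P$ or $Q$.

Since $\psi_{p,q}$ is bilinear in $(p,q)$, the count $c$ is subadditive in each argument and is unchanged by non-zero scalings. This holds for arbitrary vectors, so we may split $p$ and $q$ into multiples of unit vectors.

First, $\psi_{e_j,e_i}(I,J)\ne0$ requires that $i\in I$, $j\in J$, and that $(I\setminus i,J\setminus j)$ be a cross. Thus $c(e_j,e_i)\le N_{s-1}$. The sum in (3) is then at most $|P||Q|N_{s-1}$, which gives (c).

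Next, fix $i$. If $\psi_{A[x,:],e_i}(I,J)\ne0$, then $i\in I$ and $(I',J)$ is an $s$-cross, where $I'=(I\setminus i)\cup x$. The cross $(I',J)$ and its marked row $x\in I'$ determine $(I,J,x)$. Hence
$$\sum_xc\big(A[x,:],e_i\big)\le sN_s.$$
With $A$ in place of $P$, the sum in (3) is therefore at most $sN_s|Q|$. This bounds $\mathbb E\,|A\star Q|$. The bound on $\mathbb E\,|P\star A|$ follows by transposition. ∎

### Proof of Theorem 7

For a set $B$ of bonds, let $T_B$ be the tensor obtained by inserting $U_kV_k$ between the cores $C_k$ and $C_{k+1}$, for each $k\in B$. Then $T_\emptyset=T$ and $T_{\{1,\dots,d-1\}}=S$. Put $\delta(B)=\mathbb E\,|T_B-T|$.

Let $B=B^-\cup\{k\}\cup B^+$, where $B^-$ lies to the left of $k$ and $B^+$ to its right. Unfold all tensors at $k$, and write $A=X_kY_k$. We have $T_{B^-}=X'Y_k$ and $T_{B^+}=X_kY'$, where $X'$ and $Y'$ are the modified partial products. By the definition of $U_k$ and $V_k$,
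$$T_B=X'U_kV_kY'=T_{B^-}\star T_{B^+}.\tag{4}$$
With $P=(X'-X_k)Y_k$ and $Q=X_k(Y'-Y_k)$, this gives
$$T_B-T=(A\star A-A)+P\star A+A\star Q+P\star Q.$$

The matrices $P$, $Q$ and the cross at $k$ depend on disjoint sets of draws, so they are independent. We apply Lemma 5 for fixed $P,Q$, and then average over them:
$$\delta(B)\le\theta\left[(s_k+1)^2\sigma^k_{s_k+1}+s_k\big(\delta(B^-)+\delta(B^+)\big)+\frac{\delta(B^-)\,\delta(B^+)}{\sigma^k_{s_k}}\right].\tag{5}$$

Let $\rho=r+1$ and $D_h=\rho(4\rho)^h\tau$. For integers $h,c\ge0$, let $B_{h,c}$ be the set of bonds strictly between $c2^h$ and $(c+1)2^h$. We prove $\delta(B_{h,c})\le D_h$ by induction on $h$.

For $h=0$, the set is empty. For $h\ge1$, let $k=(2c+1)2^{h-1}$. If $k\ge d$, then $B_{h,c}=B_{h-1,2c}$, and the induction hypothesis suffices. Otherwise,
$$B_{h,c}=B_{h-1,2c}\cup\{k\}\cup B_{h-1,2c+1},\qquad\tau_k=D_{h-1}/\rho.$$
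The choice of $s_k$ gives
$$\sigma^k_{s_k+1}\le\theta\tau_k,\qquad\sigma^k_{s_k}>\tau_k/\theta.$$
The three terms in the bracket of (5) are thus at most $\theta\rho D_{h-1}$, $2rD_{h-1}$ and $\theta\rho D_{h-1}$. This includes the case $\tau=0$, where all three vanish. Since $\theta^2\le1+\frac1{3r}\le\frac{4r+4}{4r+2}$, we obtain
$$\delta(B_{h,c})\le\theta^2(4r+2)D_{h-1}\le D_h.$$

For $h=\lceil\log_2d\rceil$, the set $B_{h,0}$ contains every bond. Proposition 3 gives $\tau\le2\theta\max_k\varepsilon_k$, so
$$\mathbb E\,|T-S|\le\frac\theta2\,(4\rho)^{h+1}\max_k\varepsilon_k.$$
Finally, $\theta/2\le9/16$. ∎

### Proof of Theorem 8

We keep the notation of the previous proof. Let $g=\min_k\sigma^k_{r_k}$, which is positive, so the crosses exist. Put
$$\delta_k=\delta(\{1,\dots,k\}),\qquad\delta_0=0,\qquad a_k=\delta(\{k\}).$$
Lemma 5(a) and Proposition 3 give $a_k\le2\theta\rho^2\varepsilon_k$.

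For $k\ge2$, unfold at the bond $k-1$, and let $A$ be the unfolding of $T$. Subtracting two instances of (4) gives
$$T_{\{1,\dots,k\}}-T_{\{1,\dots,k-1\}}=T_{\{1,\dots,k-2\}}\star\big(T_{\{k\}}-T\big)=A\star Q+P\star Q,$$
where $P=T_{\{1,\dots,k-2\}}-T$ and $Q=T_{\{k\}}-T$. As before, $P$, $Q$ and the cross are independent. By Lemma 5(b) and (c),
$$\delta_k\le\delta_{k-1}+\theta a_k\,(r+\delta_{k-2}/g).$$

Let $\Delta=\max_k\delta_k$. Summing these inequalities, together with $\delta_1=a_1$, yields
$$\Delta\le\theta\Big(\sum_ka_k\Big)\Big(r+\frac\Delta g\Big)\le\frac{81}{32}\,\rho^2\Big(\sum_k\varepsilon_k\Big)\Big(r+\frac\Delta g\Big).$$
By (2), the coefficient of $\Delta$ on the right is at most $81/192<1/2$. Hence $\Delta\le\frac{81}{16}\,r\rho^2\sum_k\varepsilon_k$. ∎

### Proof of Lemma 9

**Shortening one list.** This step is a simple form of the sparsification of [10, 16]. Let $X$ be a list of $m$ non-zero vectors in $F^R$, with multiplicities $w(x)$. Zero vectors can be discarded. Fix $0<\gamma,\eta'<1$, and put
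$$K=\left\lceil6\gamma^{-2}\big(R\ln(m+1)+\ln(4/\eta')\big)\right\rceil.$$

Sort the list by non-increasing multiplicity. Let $G_1$ be the basis of its span that is found greedily in this order. Let $G_2$ be the greedy basis of the remaining vectors, and so on. Independently for each $x\in G_j$, keep $x$ with probability $1/t_j$, where $t_j=\lceil j/K\rceil$. If $x$ is kept, give it multiplicity $t_jw(x)$. The resulting multiset satisfies $\mathbb E\,|\tilde X|_f=|X|_f$.

Suppose that $x\in G_j$ and $f(x)\ne0$. For each $i<j$, the vector $x$ is spanned by elements of $G_i$ that precede it. One of these is not annihilated by $f$, and its multiplicity is at least $w(x)$. Therefore
$$j\,w(x)\le|X|_f.$$
The contribution of $x$ to $|\tilde X|_f$ is deterministic if $j\le K$. Otherwise $t_j\le2j/K$, so this contribution lies in $[0,\,2|X|_f/K]$. By the Chernoff bound, $|\tilde X|_f$ lies outside $(1\pm\gamma)|X|_f$ with probability at most $2e^{-\gamma^2K/6}$.

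This event depends only on which vectors of the list $f$ annihilates. That set is the intersection of the list with the span of at most $R$ of its elements, so there are at most $(m+1)^R$ possibilities. By a union bound, all forms are preserved at once with probability at least $1-\eta'/2$.

The expected length of the new list is at most $\sum_{j\le m}RK/j\le RK(1+\ln m)$. We abort if the length exceeds $2/\eta'$ times this bound, which happens with probability at most $\eta'/2$.

**Sweeping.** Start from $\tilde X_0=X_0=\{(1)\}$. Given $\tilde X_{k-1}$, form the multiset of all $xC_k[i]$ with $x\in\tilde X_{k-1}$, and shorten it to get $\tilde X_k$. Viewing $f$ as a column vector, we have
$$|X_k|_f=\sum_i|X_{k-1}|_{C_k[i]f}.$$
Forming the products therefore loses no accuracy, and each shortening loses a factor $1\pm\gamma$. Choose $\gamma$ of order $(\alpha-1)/d$ such that $(1-\gamma)^{-d}\le\alpha$, and take $\eta'=\eta/(2d)$.

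Every list is indexed by a subset of the prefixes $(i_1,\dots,i_k)$, so $\ln m\le\sum_k\ln n_k$ throughout. All lists thus have polynomial length. Each step multiplies a multiplicity by at most the current length, so multiplicities have polynomially many bits. A symmetric sweep from right to left handles the $Y_k$. ∎

### Proof of Lemma 10

Let $\varphi$ be a test. By alternation, $(s!)^2N(\varphi)$ is the number of ordered tuples of $s$ rows of $X$ and $s$ columns of $Y$, with repetitions allowed, on which the form is non-zero.

When all arguments but one are fixed, the form is linear in the remaining one. Letting that argument range over the sketch instead changes the count by a factor of at most $\alpha$. After doing so for each of the $2s$ arguments, the count $\tilde N(\varphi)$ for the sketches satisfies
$$\alpha^{-2s}N(\varphi)\le\tilde N(\varphi)\le\alpha^{2s}N(\varphi).$$

The function $\det A[I,J]$ is a test, so $N_s(\tilde A)$ is within a factor $\alpha^{2s}$ of $N_s(A)$. This proves the claim on singular values, and shows that $A$ and $\tilde A$ have the same rank.

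A cross of $\tilde A$ never uses two copies of the same row or column, so it gives a cross of $A$. For a uniform one,
$$\Pr[\varphi\ne0]\le\frac{\tilde N(\varphi)}{N_s(\tilde A)}\le\alpha^{4s}\,\frac{N(\varphi)}{N_s(A)}.\qquad∎$$

### Proof of Lemma 11

We use the following result of [1]. Give positive weights to the elements of a matroid of rank $m$, and let $\mu$ be the distribution on bases that is proportional to the product of the weights. Started at a basis $B$, the basis-exchange walk comes within total variation distance $\eta$ of $\mu$ after $m\ln\frac1{\eta\,\mu(B)}$ steps. For an explicit linear matroid with rational weights, this is a polynomial-time sampler.

Let $A_0$ be the explicit matrix, with $m$ rows, row multiplicities $u_i$, column multiplicities $v_j$, and rank $R$. The cases $R=0$ and $s=0$ are trivial, and $\sigma_s=0$ for $s>R$.

The crosses $(I,J)$ of $A_0$ correspond to the bases among the columns of $(\mathrm{Id}_m\mid A_0)$: take the identity columns outside $I$, together with the columns $J$. Give weight $1/u_i$ to the $i$-th identity column and weight $\lambda v_j$ to the $j$-th column of $A_0$. Then
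$$\mu_\lambda(I,J)\ \propto\ \lambda^{|I|}\prod_{i\in I}u_i\prod_{j\in J}v_j.$$
Under $\mu_\lambda$, the size $s$ has probability $p_s(\lambda)\propto N_s(\tilde A)\lambda^s$. Conditioning on this size and choosing copies uniformly gives a uniform $s$-cross of $\tilde A$.

Fix $1\le s\le R$. By (1), at $\lambda=1/\sigma_s(\tilde A)$, the sizes $s-1$ and $s$ are both most likely, so each has probability at least $1/(R+1)$. Changing $\lambda$ by a factor of at most $1+1/R$ changes each probability by a factor of less than $3$.

Also, $\sigma_s(\tilde A)\in[1/W,W]$, where $W=(\sum_iu_i\sum_jv_j)^R$ has polynomially many bits. Consider the grid of powers of $1+1/R$ in $[1/(2W),2W]$, which has polynomial size. At some grid point, both $p_{s-1}$ and $p_s$ are at least $p=\frac1{3(R+1)}$.

By sampling, estimate all $p_t(\lambda)$ at all grid points within an additive error $\gamma p/20$. Polynomially many samples suffice, by Hoeffding's inequality. Choose the grid point that maximises the smaller of the estimates of $p_{s-1}$ and $p_s$. Both true probabilities are then at least $0.9p$, and both estimates have relative error at most $\gamma/18$. The identity
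$$\sigma_s(\tilde A)=\frac{p_s(\lambda)}{\lambda\,p_{s-1}(\lambda)}$$
gives the required estimate.

At the same grid point, rejection sampling produces an $s$-cross within $O(R\log(2/\eta))$ attempts, except with probability $\eta/3$. We make the failure probability of the estimates, and the total error of the sampler over these attempts, at most $\eta/3$ each. ∎

### Proof of Theorem 12

Choose $\alpha$ and $\gamma$ such that $\alpha^{4(r+1)}\le\sqrt\theta$ and $1+\gamma\le\sqrt\theta$, with $1/(\alpha-1)$ and $1/\gamma$ polynomial in $r$.

A *trial* computes sketches by Lemma 9, and runs Algorithm 1 or its flat variant, using Lemma 11 for steps 1 and 4. If a subroutine aborts, or a required cross does not exist, the trial returns the zero tensor. Every trial runs in polynomial time and respects the target ranks.

Let $b$ be the bound in terms of the $\varepsilon_k$ claimed for the variant in question. For the flat variant, assume (2). We set the failure probabilities so that the sketches and estimates are correct with probability at least $0.9$. Fix any correct outcome.

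By Lemma 10, independent uniform crosses of the sketched matrices meet the requirements of Algorithm 1. By Theorem 7 or Theorem 8, their expected error is at most $\frac9{16}b$. By Markov's inequality, their error is at most $\frac34b$ with probability at least $\frac14$. We draw the actual crosses within total variation distance $0.05$ of these, jointly. A trial thus has error at most $\frac34b$ with probability at least $0.9\times0.2=0.18$.

Run $40$ trials of each variant. For each output $S$, the difference $T-S$ has a train with ranks at most $R_k+r_k$. Lemma 9 then estimates $|T-S|$ within a factor $1.15$, with failure probability $10^{-4}$. Return the output with the smallest estimate. Since $1.15^2<\frac43$, it satisfies every applicable bound, except with probability at most
$$2\cdot0.82^{40}+80\cdot10^{-4}<0.01.\qquad∎$$

### Proof of Proposition 13

Choose $H\in F^{(m/2)\times m}$ of full rank such that every non-zero $z\in\ker H$ has $|z|\ge m/10$. It exists by the Gilbert–Varshamov bound if $F$ is finite, and a Vandermonde matrix works otherwise.

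**A block of order 3.** Let $M$ consist of $m^2$ copies of $H$ stacked above $\mathrm{Id}_m$. Define $T_0$ by its two slices along the middle mode, each made of $m^2+1$ blocks:
$$T_0[:,0,:]=(M\mid0\mid\cdots\mid0),\qquad T_0[:,1,:]=(0\mid M\mid\cdots\mid M).$$
Its first unfolding has rank $m$. Its second unfolding has rank $3m/2$ once the $m$ ones of $\mathrm{Id}_m$ in slice $0$ are erased.

We claim that every $S_0$ with ranks at most $m+2$ and $3m/2+2$ satisfies $|T_0-S_0|\ge m^2/100$. We may assume that there are fewer than $m^2$ errors.

Each row of $H$ then has a copy, in the first mode, that carries no error. Likewise, each column of $M$ has a copy among the last $m^2$ blocks of the third mode that carries no error. Restrict the first mode to one such copy of each row, together with the identity rows. Restrict the third mode to the first block, together with one such copy of each column. The two slices of $S_0$ become $(M'\mid0)$ and $(*\mid M_0)$, where
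$$M_0=\begin{pmatrix}H\\\mathrm{Id}\end{pmatrix},\qquad M'=\begin{pmatrix}H\\\mathrm{Id}-G\end{pmatrix},\qquad|G|\le|T_0-S_0|.$$

The first rank constraint gives
$$m+\operatorname{rk}(HG)=\operatorname{rk}(M'\mid M_0)\le m+2,$$
so $\operatorname{rk}(HG)\le2$. The second unfolding is block triangular, so the second constraint gives $\operatorname{rk}M'+m\le3m/2+2$. Hence $\dim\ker M'\ge m/2-2$. Since $G$ is the identity on $\ker M'$,
$$\operatorname{rk}G\ge m/2-2\ge3m/10.$$

Take $3m/10$ independent columns of $G$, and split them into $m/10$ triples. As $\operatorname{rk}(HG)\le2$, each triple spans a non-zero vector of $\ker H$. Each triple therefore has at least $m/10$ non-zero entries. This gives $|G|\ge m^2/100$, as claimed.

**Combining $q$ blocks.** Add a new index $\bullet$ to each mode of $T_0$, and extend $T_0$ by zeros. Let $E$ be the order-3 tensor with a single $1$, at $(\bullet,\bullet,\bullet)$. Put
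$$T=\sum_{j=1}^qE^{\otimes(j-1)}\otimes T_0\otimes E^{\otimes(q-j)}.$$
Choose the target ranks $m+2$ and $3m/2+2$ at the two bonds inside each block, and $2$ between blocks.

At any bond, the terms whose $T_0$ lies entirely to the left contribute rank at most $1$ in total, and so do those whose $T_0$ lies entirely to the right. Thus $\varepsilon_k\le m$ at the second bond of each block, and $\varepsilon_k=0$ at all other bonds.

Now let $S$ respect the target ranks. For each $j$, set all indices outside block $j$ to $\bullet$, and let those inside it range over their original values. This restricts $T$ to $T_0$, and $S$ to a tensor to which the claim applies. The $q$ sets of entries obtained in this way are disjoint, so $|T-S|\ge qm^2/100$. ∎
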